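# A Sharp Threshold for Stochastic Stability on Reactive Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins, Hines, Barboza and Brown showed that log-linear learning selects the all-ones profile in every history-dependent game that is aligned with a potential game. We determine how far this guarantee can be improved for graphical coordination games whose network reacts to play. Suppose that $n$ agents interact on $d$-regular graphs, $d\ge3$, and that coordinating on action 1 pays at least $x$ times as much as coordinating on action 0. For $n\ge d+1+(d+2)^2/4$, the threshold on $x$ for the all-ones profile to be stochastically stable on every reactive network is exactly

$$1+\frac{(d-2)(n-d-1)}{n-d-1+\binom{d+1}{2}}.$$

Between 1 and this value, a memoryless choice of connected graphs selects the all-zeros profile. Companion bounds for denser graphs show that the threshold given by alignment is asymptotically optimal when $\sqrt n\ll d\ll n$. The obstruction is feedback: on any sequence of graphs without isolated vertices that is fixed in advance, every $x>1$ suffices. As a case study, we show that in the epidemic model of Collins et al., freezing a suitable changing network whenever prevalence is high makes universal carelessness stochastically stable.

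## I. Introduction

The people whom an individual meets and imitates change over time, and they often change because of what the population has been doing. An epidemic fed by careless behavior may confine everyone to a fixed circle of contacts. A team of robots may rebuild its communication links around the tasks it has chosen. In such systems the network belongs to the environment that responds to play.

On a fixed network, coordination is well understood. Suppose that agreeing with a neighbor pays $x>1$ on action 1 and pays 1 on action 0. Then log-linear learning selects the all-ones profile $\vec1$ on every graph without isolated vertices [3], [4]. Collins, Hines, Barboza and Brown [1] carried such conclusions over to utilities that depend on the history of play. They proved that $\vec 1$ remains stochastically stable if the game is *aligned* with a reference potential game. Their coupling is extended to other learning rules in [2], and Okada and Tercieux [5] used a related comparison for static games. In the case studies of [1] and [2], the payoffs react but the graph does not. Alignment also covers reactive graphs, but it then demands a large premium $x$, and it is natural to ask how much of that premium is needed.

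Changing networks have been studied under particular rules of link formation [6], [7] and under random sequences of graphs [8]. Worst-case analyses have kept the graph among the agents fixed and allowed an adversary to attach impostors [9], [10] or to choose the order of revisions [11]. Bergin and Lipman [12] showed that state-dependent noise can overturn equilibrium selection. A network could imitate that effect by changing its degrees, since this rescales the payoffs. We exclude this by requiring all graphs to be regular of the same degree. We are not aware of an earlier determination of the worst-case threshold for such networks.

In this paper we compute that threshold for $d\ge3$. The value is exact when $n\ge d+1+(d+2)^2/4$, and we give two-sided bounds for all $n\ge2d+2$. The network may be rewired arbitrarily between revisions. For fixed $d$ the threshold tends to $d-1$, while alignment needs about $2n/(d+1)$. For $\sqrt n\ll d\ll n$ the two agree asymptotically, so no sufficient condition can improve the guarantee of [1] for this class by more than a factor $1+o(1)$. We then prove that the threshold falls to 1 if the graphs have no isolated vertices and are fixed in advance, even when the payoffs still react. Finally, we show that the prevalence variable in the epidemic model of [1] carries enough feedback to reverse the selected convention.

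## II. Model

### A. Game Formulation

The agents are $N=\{1,\dots,n\}$, and the set of profiles $A=\{0,1\}^n$ is ordered coordinatewise. We write $|a|$ for the number of agents playing 1 in $a$, and call them *1-players*; the others are *0-players*. A *history* is a finite sequence $\alpha=(\alpha^1,\dots,\alpha^T)$ of profiles. A *history-dependent game* specifies a utility function $U_i^\alpha:A\to\mathbb R$ for every agent and history.

**Definition 1** ([1]). A history-dependent game is *aligned* if there is an exact potential game, with utilities $\hat U_i$ and a potential $\hat\phi$ maximized only at $\vec1$, such that

$$U_i^\alpha(1,\alpha^T_{-i})\ge\hat U_i(1,a_{-i}),\qquad U_i^\alpha(0,\alpha^T_{-i})\le\hat U_i(0,a_{-i})$$

whenever $\alpha^T_{-i}\ge a_{-i}$.

**Definition 2.** A *network game* assigns to each history a simple undirected graph $G^\alpha$ on $N$ and a *premium* $x^\alpha>0$. Its utilities are

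$$U_i^\alpha(a)=x^\alpha a_i\,|\mathcal N_i(1)|+(1-a_i)\,|\mathcal N_i(0)|,$$

where $\mathcal N_i(b)$ is the set of neighbors of $i$ in $G^\alpha$ who play $b$ in $a$. The game is *scheduled* if $G^\alpha$ depends only on the length of $\alpha$. The class $\mathcal R(n,d,x)$ consists of the network games in which every $G^\alpha$ is $d$-regular and every $x^\alpha\ge x$.

Whenever we use this class, we assume that $x>1$ and that $(n,d)$ is *admissible*: $d\ge3$, $n\ge2d+2$, and $nd$ is even. Freezing a game of $\mathcal R(n,d,x)$ at any history gives an exact potential game whose only potential maximizer is $\vec1$.

### B. Learning in Games

Log-linear learning at temperature $\tau>0$ generates profiles $a^1,a^2,\dots$ from an arbitrary initial distribution. After history $\alpha$, one agent $i$ is drawn uniformly. Her *gain* is $y=U_i^\alpha(1,\alpha^T_{-i})-U_i^\alpha(0,\alpha^T_{-i})$. She chooses 1 with probability $\sigma(y)=1/(1+e^{-y/\tau})$ and 0 with probability $\sigma(-y)$. With $y^+=\max\{y,0\}$, we have

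$$\tfrac12e^{-y^+/\tau}\le\sigma(-y)\le e^{-y^+/\tau}.\tag{1}$$

A profile $a$ is *strictly stochastically stable* if, for every initial distribution,

$$\lim_{\tau\to0}\ \liminf_{t\to\infty}\ \Pr(a^t=a)=1.$$

This is the notion of [1], read with the waiting time allowed to depend on $\tau$, as it must already for static potential games. Theorem 1 of [1] states that $\vec1$ is strictly stochastically stable in every aligned game. We study the best possible guarantee for reactive regular networks:

$$x^*(n,d)=\inf\{x>1:\ \vec1\text{ is strictly stochastically stable in every game of }\mathcal R(n,d,x)\}.$$

At premium $x$, an agent of degree $d$ with $j$ neighbors playing 1 has gain $\Delta_j=(1+x)j-d$. We write

$$u_j=(-\Delta_j)^+,\qquad v_j=\Delta_j^+,\qquad m=n-d-1,\qquad B=\binom{d+1}2.$$

By (1), $u_j$ is the exponential cost of choosing 1 and $v_j$ is that of choosing 0. Note that $u_0=d$, $u_1=(d-1-x)^+$ and $v_0=0$. The $\Delta_j$ increase with $j$ and sum to $(x-1)B>0$ over $0\le j\le d$. Hence the partial sums $S_y=\Delta_{d-y+1}+\dots+\Delta_d$ satisfy

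$$S_y>0\quad(1\le y\le d),\qquad S_d=(x-1)B+d.\tag{2}$$

## III. Main Contribution

Define

$$\theta(n,d)=1+\frac{(d-2)(n-d-1)}{n-d-1+\binom{d+1}2}.$$

This number is less than $d-1$. Our main result identifies it as the threshold whenever

$$n\ge d+1+(d+2)^2/4.\tag{3}$$

**Theorem 1.** *Let $(n,d)$ be admissible.*

1. *If $x>\theta(n,d)$, then $\vec1$ is strictly stochastically stable in every game of $\mathcal R(n,d,x)$.*
2. *Suppose that (3) holds and $1<x<\theta(n,d)$, or that $1<x<\theta(n-d-1,d)$. Then $\vec0$ is strictly stochastically stable in some game of $\mathcal R(n,d,x)$. In this game $x^\alpha\equiv x$, and $G^\alpha$ is connected and depends only on the current profile.*

*Thus $\theta(n-d-1,d)\le x^*(n,d)\le\theta(n,d)$, and $x^*(n,d)=\theta(n,d)$ under (3).*

To compare this with [1], we compute what alignment gives with the best choice of reference game.

**Proposition 1.** *Let $(n,d)$ be admissible. Every game of $\mathcal R(n,d,x)$ is aligned if and only if*

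$$x>\hat\theta(n,d):=1+\frac{2(n-d-1)}{d+1}.$$

For twelve agents on cubic graphs, for instance, alignment needs $x>5$, while the true threshold is $11/7$.

**Corollary 1.** *Let $n\to\infty$ along admissible pairs.*

1. *If $d$ is fixed, then $x^*(n,d)\to d-1$, while $\hat\theta(n,d)\sim2n/(d+1)$.*
2. *If $d/\sqrt n\to\infty$ and $d/n\to0$, then $x^*(n,d)/\hat\theta(n,d)\to1$.*
3. *The maximum of $x^*(n,d)$ over admissible $d$ is $(1+o(1))\sqrt{n/2}$.*

*Proof.* The first claim is immediate. In the second regime, $\theta(n-d-1,d)$, $\theta(n,d)$ and $\hat\theta(n,d)$ are all asymptotic to $2n/d$. For the third claim, $\theta(n,d)\le1+dm/(m+d^2/2)\le1+\sqrt{m/2}$. An even $d\sim\sqrt{2n}$ satisfies (3) for large $n$ and attains this bound asymptotically. ∎

At $x=d-1$, a single neighbor playing 1 makes action 1 a best response, so that it spreads by contagion in the sense of [13]. On large reactive networks of fixed degree, noise therefore adds nothing to this deterministic threshold. Our second theorem shows that the loss is caused by feedback and not by time variation.

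**Theorem 2.** *Consider a scheduled network game on any number of agents. Suppose that all its graphs have minimum degree at least $\delta\ge1$ and that $x^\alpha\ge x>1$ for every history. Then for every agent $i$ and every $\tau>0$,*

$$\limsup_{t\to\infty}\Pr(a_i^t=0)\le2\exp\big(-(x-1)\lceil\delta/2\rceil/\tau\big).$$

*In particular, $\vec1$ is strictly stochastically stable.*

Proposition 1 and Theorem 2 are proved in Section V, as are the two lemmas on which Theorem 1 rests. The first lemma limits what any network can do.

**Lemma 1.** *Let $\kappa=\min\{S_1,\dots,S_d,\ (x-1)B-mu_1\}$. In every game of $\mathcal R(n,d,x)$,*

$$\limsup_{t\to\infty}\Pr(a^t\ne\vec1)=O\big(\tau^{-1}e^{-\kappa/\tau}\big)\quad\text{as }\tau\to0.$$

The second supplies graphs that attain this limit. Call an integer $z$ *exceptional* if (3) fails and $n-d-1\le z<n$.

**Lemma 2.** *Let $(n,d)$ be admissible and let $Z\subset N$ have size $z$, where $1\le z<n$. There is a connected $d$-regular graph on $N$ with the following properties.*

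1. *If $z<d$, then $Z$ is a clique and some vertex outside $Z$ is adjacent to all of $Z$.*
2. *If $z\ge d$, then some vertex outside $Z$ has at most one neighbor outside $Z$.*
3. *If $z\ge d$ and $z$ is not exceptional, then every vertex of $Z$ has at most one neighbor outside $Z$.*

The set $Z$ will be the set of 0-players. The network first helps them to form a clique. It then surrounds one 1-player at a time with 0-players, while exposing no 0-player to two 1-players.

*Proof of Theorem 1.* Rearranging shows that

$$x-\theta(n,d)\ \text{ has the same sign as }\ (x-1)B-m(d-1-x).\tag{4}$$

If $x>\theta(n,d)$, then (2) and (4) give $\kappa>0$, and part 1 follows from Lemma 1.

In part 2 we have $x<d-1$, so $u_1=d-1-x>0$ and $v_1=0$. For each $1\le z<n$, fix one graph from Lemma 2. At a profile with $z$ 0-players, use a relabeled copy of it in which $Z$ is the set of 0-players. At $\vec0$ and $\vec1$, use any connected $d$-regular graph. Set $x^\alpha\equiv x$.

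The number of 0-players is then an irreducible, aperiodic birth-death chain on $\{0,\dots,n\}$. Let $p_z^+$ and $p_z^-$ be its probabilities of moving from $z$ to $z+1$ and to $z-1$. Write $\asymp$ for equality up to positive factors bounded independently of $\tau$. By (1) and Lemma 2,

$$p_z^+\asymp\begin{cases}e^{-v_{d-z}/\tau}&0\le z<d\\ 1&d\le z<n,\end{cases}\qquad
p_z^-\asymp\begin{cases}e^{-u_{d-z+1}/\tau}&1\le z\le d\\ e^{-u_1/\tau}&d<z<n,\ z\text{ not exceptional}\\ e^{-d/\tau}&z=n.\end{cases}$$

For exceptional $z$, we have $p_z^-\asymp e^{-u_j/\tau}$ for some $j$.

The stationary law satisfies $\mu(z)/\mu(z-1)=p_{z-1}^+/p_z^-$. Therefore $\mu(z)/\mu(0)\asymp e^{F_z/\tau}$, where $F_0=0$ and the increments $F_z-F_{z-1}$ are:

- $-\Delta_{d-z+1}$ for $1\le z\le d$;
- $u_1$ for non-exceptional $z$ with $d<z<n$;
- nonnegative for exceptional $z$;
- $d$ for $z=n$.

Thus $F_z=-S_z<0$ for $1\le z\le d$, and $F_n\ge F_z+d$ for $d\le z<n$. It follows that $\mu(n)\to1$ as $\tau\to0$ whenever $F_n>0$.

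Under (3) there is no exceptional value, and (2) gives $F_n=mu_1-(x-1)B$. By (4), this is positive when $x<\theta(n,d)$. In general there are at most $d+1$ exceptional values, so $F_n\ge(m-d-1)u_1-(x-1)B$. This is positive when $x<\theta(n-d-1,d)$. ∎

## IV. A Social Distancing Example

The network in Theorem 1 observes which agents play 0. We now show that a single delayed aggregate signal can be enough, using the SISGCG model of [1].

Action 1 is a precaution against an epidemic. Fix $0<\gamma<\beta_1<\beta_0$ and $q\in(0,1]$, and let $\beta_{(k)}=\beta_0-(\beta_0-\beta_1)k/n$. Between revision times $T$ and $T+1$, the infected fraction follows

$$\dot I=I\big(\beta_{(|a^T|)}(1-I)-\gamma\big).$$

The premium after a history of length $T$ is $x^\alpha=q+I(T)$.

While $k$ agents play 1, the prevalence moves monotonically toward $I_k=1-\gamma/\beta_{(k)}$, and $I_0>I_1>\dots>I_n>0$. We take $I(1)$ in the invariant interval $[I_n,I_0]$. Then

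$$q+1-\gamma/\beta_1\le x^\alpha\le\bar x:=q+1-\gamma/\beta_0<2.$$

On a fixed graph, the argument of [1] selects $\vec1$ when the left side exceeds 1, that is, when $q>\gamma/\beta_1$. (The condition is printed there as $q+\gamma/\beta_1>1$, but the lower bound on prevalence derived there is $1-\gamma/\beta_1$.)

We change only the graph on which the agents coordinate; as in [1], it does not enter the epidemic equation. Fix $d\ge3$ and set

$$\lambda=d-1-\bar x>0,\qquad C=d(d-1)\bar x.$$

Choose an integer $k>C/\lambda$ and a connected $d$-regular graph $H$ of girth greater than $k$. Such graphs exist for every degree $d\ge 3$ and every girth bound [14]. Let $N$ be the vertex set of $H$, and let $H_1,H_2,\dots$ run periodically through the $n!$ relabelings of $H$. Choose $\bar I\in(I_k,I_{k-1})$. The *lockdown rule* freezes contacts when prevalence is high:

$$G^\alpha=\begin{cases}H&\text{if }I(T)\ge\bar I\\ H_T&\text{otherwise.}\end{cases}$$

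**Proposition 2.** *For all parameters as above, $\vec0$ is strictly stochastically stable under the lockdown rule. If $q>\gamma/\beta_1$ and the choice between $H$ and $H_T$ instead follows any timetable fixed in advance, then $\vec1$ is strictly stochastically stable.*

*Proof.* The second claim follows from Theorem 2. For the first we adapt Ellison's radius-coradius argument [15] to a history-dependent process. The lockdown exploits the slow spread of conventions on well-expanding graphs, as studied in [16].

Say that the process is *at home* at time $T$ if $a^T=\vec0$ and $I(T)\ge\bar I$. There is a constant $L_0$ such that, whenever a profile $a$ has been repeated $L_0$ times in a row, the prevalence lies on the same side of $\bar I$ as $I_{|a|}$.

*Reaching home.* After any history, consider the following continuation.

1. If there are fewer than $d-1$ 0-players, some 1-player switches to 0.
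2. Otherwise, if some 1-player has nonpositive gain, one such player switches to 0.
3. Otherwise, the profile is repeated.

The first kind of step occurs at most $d-1$ times, each with probability at least $e^{-d\bar x/\tau}/(2n)$. The other steps have probability at least $1/(2n)$. For the third kind, this holds because either all 1-players prefer 1 or the profile is $\vec0$.

A 1-player with at most one neighbor playing 1 has gain at most $-\lambda$. If $1\le|a|\le k$, the 1-players induce a forest, so such a player exists and there is no repetition. If $|a|>k$, the lockdown is off after $L_0$ repetitions. Within $n!$ further steps, some $H_T$ gives a 1-player $d-1$ neighbors playing 0, and the repetitions end. At $\vec0$, the process is at home after $L_0$ repetitions. Hence, after any history, home is reached within $L=(n+1)(L_0+n!+1)$ steps with probability at least $(2n)^{-L}e^{-C/\tau}$.

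*Staying near home.* Suppose that the process is at home at time $s$. Let $\hat a$ be log-linear learning on the fixed graph $H$ with premium $\bar x$, started from $\vec0$ at time $s$. Drive both processes with the same revising agents and the same uniform random variables.

If $|a^T|<k$ and $I(T)\ge\bar I$, then $I(T+1)\ge\bar I$. By induction, the lockdown persists and $a^T\le\hat a^T$ until $|\hat a^T|$ first equals $k$.

The chain $\hat a$ has stationary law $\mu\propto e^{\phi/\tau}$, where $\phi(a)=(1+\bar x)e(a)-d|a|$ and $e(a)$ counts the edges of $H$ between 1-players. Stationarity gives

$$\Pr(\hat a^T=a)\le\mu(a)/\mu(\vec0)=e^{\phi(a)/\tau}.$$

If $|a|\le k$, then $e(a)\le|a|$ and so $\phi(a)\le-\lambda|a|$. For $s\le t\le s+\ell$, a union bound now gives

$$\Pr(a^t\ne\vec0\mid\text{history up to }s)\le2^n\big(\ell e^{-k\lambda/\tau}+e^{-\lambda/\tau}\big).\tag{5}$$

*Combining the estimates.* Choose $C<C'<k\lambda$ and $\ell=\lceil e^{C'/\tau}\rceil$. For $t>\ell$, the probability of never being at home during $[t-\ell,t]$ is at most

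$$\big(1-(2n)^{-L}e^{-C/\tau}\big)^{\lfloor\ell/L\rfloor}.$$

On the complementary event, apply (5) at the first visit home in this window. Both bounds are uniform in $t$ and vanish as $\tau\to0$. ∎

## V. Remaining Proofs

### A. Return Times: Proof of Lemma 1

We first bound the expected time to reach $\vec1$. We then convert this into a bound at individual times, which needs care because the network may depend on the time.

Consider a history whose last profile has $z\ge1$ 0-players. Let $p^-$ and $p^+$ be the probabilities that their number next falls and rises. Let $j$ be the largest number of neighbors playing 1 that any 0-player has. If $z<n$, let $j'$ be the smallest such number over the 1-players. Since $x^\alpha\ge x$, inequality (1) gives

$$p^-\ge\frac1{2n}e^{-u_j/\tau},\qquad p^+\le e^{-v_{j'}/\tau},$$

with $p^+=0$ when $z=n$.

If $z\le d$, then $j\ge d-z+1$ and $j'\ge d-z$. If $d<z<n$, there are two cases. When $j\ge1$, we have $u_j-v_{j'}\le u_1$. When $j=0$, no edge joins the two groups, so $j'=d$ and $u_j-v_{j'}=d-xd<0\le u_1$. Therefore

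$$1/p^-\le2n\,e^{\omega_z/\tau},\qquad p^+/p^-\le2n\,e^{c_z/\tau},\tag{6}$$

where

$$(\omega_z,c_z)=\begin{cases}(u_{d-z+1},\ u_{d-z+1}-v_{d-z})&1\le z\le d\\ (d,\ u_1)&d<z\le n.\end{cases}$$

Define $D_{n+1}=0$ and $D_z=2n\big(e^{\omega_z/\tau}+e^{c_z/\tau}D_{z+1}\big)$, and let $V(z)=D_1+\dots+D_z$ with $V(0)=0$. By (6), the expected one-step change of $V$ is

$$-p^-D_z+p^+D_{z+1}\le-1.$$

Let $\zeta$ be the number of further steps until $\vec1$ is played. Optional stopping gives $\mathbb E\zeta\le V(z)$ after every history that ends with $z$ 0-players.

After a history ending at $\vec1$, the process leaves $\vec 1$ with probability at most $\eta=e^{-v_d/\tau}$. Unrolling the recursion gives

$$\eta D_1=\sum_{y=1}^n(2n)^ye^{E_y/\tau},\qquad E_y=c_1+\dots+c_{y-1}+\omega_y-v_d.$$

For $y\le d$, collecting terms gives

$$E_y=\sum_{j=d-y+1}^d(u_j-v_j)=-S_y.$$

For $y>d$, using $v_0=0$ and (2), we get

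$$E_y=-S_d+(y-d-1)u_1+d\le mu_1-(x-1)B.$$

Hence $\eta D_1\le n(2n)^ne^{-\kappa/\tau}$.

Now let $h(\ell)$ be the supremum of $\Pr(\zeta>\ell)$ over all histories that end with exactly one 0-player. Markov's inequality gives $h(\ell)\le D_1/(\ell+1)$. With $L=\lceil2V(n)\rceil$, it also gives $\Pr(\zeta>L)\le1/2$ after every history. Thus $h(\ell+L)\le h(\ell)/2$, and

$$\sum_{\ell\ge0}h(\ell)\le2\sum_{\ell<L}h(\ell)\le2D_1(1+\ln L).$$

Decomposing according to the last visit to $\vec1$ yields

$$\Pr(a^t\ne\vec1)\le\Pr(a^s\ne\vec1\text{ for all }s\le t)+\eta\sum_{s=1}^{t-1}h(t-s-1).$$

The first term vanishes as $t\to\infty$. The second is at most $2\eta D_1(1+\ln L)$, and $\ln L=O(1/\tau)$. ∎

### B. The Extremal Graphs: Proof of Lemma 2

We use a standard fact, whose proof we include.

**(F)** *Suppose that $0\le c\le s$, that $ds-c$ is even, and that either $s\ge d+1$ or $s=c=d$. Then some connected simple graph on $s$ vertices has $c$ vertices of degree $d-1$ and all others of degree $d$.*

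Since $(ds-c)/2\le\binom s2$, there are graphs with $(ds-c)/2$ edges. Choose one that minimizes the sum of squared degrees. If two degrees differed by at least two, we could move an edge from the vertex of larger degree to the other and reduce that sum. So the degrees are as required.

All degrees are at least two, so every component contains a cycle. Take cycle edges $ij$ and $i'j'$ in two different components and replace them by $ii'$ and $jj'$. This merges the components and preserves the degrees. Repeating the operation proves (F).

Call the vertices of degree $d-1$ in (F) *deficient*. Choose $i_0\notin Z$, and let $W=N\setminus(Z\cup\{i_0\})$ and $w=|W|$. Since $nd$ is even, $dz\equiv d(w+1)\pmod2$.

*Case 1: $d\le z\le n-d-2$.* Here $w\ge d+1$. Choose $c\in\{d-1,d\}$ with $c\equiv dz\pmod2$; if $z=d$, this gives $c=d$. Apply (F) on $Z$ with $c$ deficient vertices. Apply it on $W$ with $c-d+2\in\{1,2\}$ deficient vertices, which is possible because $dw-(c-d+2)=d(w+1)-c-2$ is even.

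Join $i_0$ to $d-1$ deficient vertices of $Z$ and to one deficient vertex of $W$. If $c=d$, also join the two remaining deficient vertices. The graph is connected and $d$-regular, and it has properties 2 and 3.

*Case 2: $z\ge n-d-1$ and (3) holds.* Here $w\le d$ and $z\ge d+1$. Make $W$ a clique and set $c=d+w(d+1-w)$. Then $c=d(w+1)-w(w-1)\equiv dz\pmod 2$. Also $c\le z$, because

$$c+w+1=d+1+w(d+2-w)\le d+1+(d+2)^2/4\le n.$$

Apply (F) on $Z$ with $c$ deficient vertices, and give each of them one more edge. Send $d$ of these edges to $i_0$ and $d+1-w\ge1$ of them to each vertex of $W$. The graph is connected and $d$-regular, and it has properties 2 and 3.

*Case 3: $z$ is exceptional.* Take a connected $d$-regular graph on $n$ vertices from (F). Since $w\le d\le n-d-1$, it can be labeled so that $i_0$ has no neighbor in $W$. This gives property 2.

*Case 4: $z<d$.* The graph of Case 1 for a set of size $d$ contains a clique on $d$ vertices. Relabel it so that this clique contains $Z$. This gives property 1. ∎

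### C. The Best Reference Game: Proof of Proposition 1

Let $y$ be the number of zeros in $a_{-i}$, and define

$$\hat U_i(1,a_{-i})=x(d-y)^+,\qquad\hat U_i(0,a_{-i})=\min\{d,y\}.$$

If $\alpha^T_{-i}\ge a_{-i}$, then $i$ has at most $\min\{d,y\}$ neighbors playing 0. So both inequalities of Definition 1 hold for every game of $\mathcal R(n,d,x)$.

The reference gain is $\Delta_{(d-y)^+}$. The reference game therefore has the exact potential

$$\hat\phi(a)=-\sum_{y=0}^{n-|a|-1}\Delta_{(d-y)^+},$$

which is convex in $n-|a|$. Thus $\vec1$ is its only maximizer exactly when

$$\hat\phi(\vec1)-\hat\phi(\vec0)=(x-1)B-md>0,$$

that is, when $x>\hat\theta(n,d)$.

Conversely, take $x^\alpha\equiv x$ and let the graph run periodically through all relabelings of one $d$-regular graph. For each $i$ and $a_{-i}$, some history ending with $a_{-i}$ gives $i$ exactly $\min\{d,y\}$ neighbors playing 0. Any reference game must then have gain at most $\Delta_{(d-y)^+}$ at $a_{-i}$. Summing along an increasing path from $\vec0$ to $\vec1$ shows that its potential rises by at most $(x-1)B-md$. If $x\le\hat\theta(n,d)$, this game is not aligned. ∎

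### D. A Disjoint Coupling: Proof of Theorem 2

The coupling of [1] orders two different processes. We instead couple many copies of the same process so that their sets of 0-players are disjoint. The idea is borrowed from a folklore argument on intersecting families of sets: at most one block of a random partition can belong to such a family. See [17] for the measure bound that this argument gives in a special case.

Set

$$\rho=\tfrac12\exp\big((x-1)\lceil\delta/2\rceil/\tau\big),\qquad K=1+\lfloor\rho\rfloor.$$

If $K=1$, the claimed bound exceeds one, so assume $K\ge2$. Run $K$ copies of the process with the same revising agent at each step. Since the game is scheduled, all copies use the same graph at each time, although their premiums may differ. Call the copies *disjoint* if every agent plays 0 in at most one of them.

Suppose that the copies are disjoint and that the revising agent has degree $D$. Let $p_r$ be her probability of choosing 0 in copy $r$. We claim that

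$$p_1+\dots+p_K\le1.\tag{7}$$

Let $y_r$ be her number of neighbors playing 0 in copy $r$, and index the copies so that $y_1\ge y_2\ge\cdots$. Disjointness gives $\sum_ry_r\le D$. With $y=y_2$, we therefore have $y\le\lfloor D/2\rfloor$ and $y_1\le D-y$. Every premium is at least $x$, so by (1), for $r\ge2$,

$$p_r\le e^{-(x(D-y)-y)/\tau},\qquad1-p_1\ge\tfrac12e^{-(D-y-xy)^+/\tau}.$$

The difference of the two exponents is

$$x(D-y)-y-(D-y-xy)^+=\min\{x(D-y)-y,\ (x-1)D\}\ge(x-1)\lceil D/2\rceil.$$

Hence $p_r\le(1-p_1)/\rho$ for every $r\ge2$. Since $K-1\le\rho$, this proves (7).

When the copies are disjoint, take disjoint subintervals of $[0,1]$ of lengths $p_1,\dots,p_K$ and draw one uniform point. The agent chooses 0 in copy $r$ exactly when the point falls in the $r$th interval. The copies then remain disjoint. When they are not disjoint, draw her $K$ choices independently. In both cases each copy has the correct transition probabilities given the joint past, so each has the law of the original process.

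From any joint history, the copies become disjoint within $n$ steps with probability at least $(\sigma(-n)^K/n)^n>0$. Indeed, it suffices that the agents revise in turn and choose 1 in every copy until disjointness occurs. The copies are thus eventually disjoint almost surely, and

$$K\Pr(a_i^t=0)\le1+K\Pr(\text{the copies are not disjoint at time }t)\longrightarrow1.$$

So $\limsup_t\Pr(a_i^t=0)\le1/K<1/\rho$. A union bound over the agents gives strict stochastic stability of $\vec1$. ∎

## References

[1] B. C. Collins, L. Hines, G. Barboza, and P. N. Brown, "Robust stochastic stability in dynamic and reactive environments," arXiv:2103.13475, 2021.

[2] B. C. Collins, S. Xu, and P. N. Brown, "A coupling approach to analyzing games with dynamic environments," arXiv:2207.06504, 2022.

[3] L. E. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, vol. 5, 1993.

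[4] H. P. Young, *Individual Strategy and Social Structure*. Princeton University Press, 1998.

[5] D. Okada and O. Tercieux, "Log-linear dynamics and local potential," *Journal of Economic Theory*, vol. 147, pp. 1140–1164, 2012.

[6] M. O. Jackson and A. Watts, "On the formation of interaction networks in social coordination games," *Games and Economic Behavior*, vol. 41, 2002.

[7] M. Staudigl, "Potential games in volatile environments," *Games and Economic Behavior*, vol. 72, 2011.

[8] S. Berninghaus and H. Haller, "Local interaction on random graphs," *Games*, vol. 1, pp. 262–285, 2010.

[9] P. N. Brown, H. Borowski, and J. R. Marden, "Security against impersonation attacks in distributed systems," arXiv:1711.00609, 2017.

[10] K. Paarporn, B. Canty, P. N. Brown, M. Alizadeh, and J. R. Marden, "The impact of complex and informed adversarial behavior in graphical coordination games," arXiv:1909.02671, 2019.

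[11] G. Istrate, M. V. Marathe, and S. S. Ravi, "Adversarial scheduling analysis of game-theoretic models of norm diffusion," arXiv:0803.2495, 2008.

[12] J. Bergin and B. L. Lipman, "Evolution with state-dependent mutations," *Econometrica*, vol. 64, 1996.

[13] S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, 2000.

[14] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[15] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Review of Economic Studies*, vol. 67, 2000.

[16] A. Montanari and A. Saberi, "The spread of innovations in social networks," *Proceedings of the National Academy of Sciences*, vol. 107, 2010.

[17] E. Friedgut, "On the measure of intersecting families, uniqueness and stability," *Combinatorica*, vol. 28, 2008.
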